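# Sharp Generalization Bounds for Order-Invariant Click-Through Rate Models under Interest Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Many deep click-through rate (CTR) models ignore the order of a user's clicks. Zhou et al. bounded the generalization gap of a ReLU network under their interest delay model, where a history consists of $p$ periods of $T$ independent clicks, but their bound makes no use of this symmetry. We determine how far the symmetry can improve it. Item embeddings are fixed and $d$-dimensional, and the networks have bounded spectral norms but unrestricted depth and width. We obtain two results.

(i) For input dimension at least three, we find the worst-case gap of order-invariant networks up to factors depending only on $d$. For $d\ge4$, invariance divides the envelope-radius term by $T^{1/d}$, as if every reordering of a history were a new sample. For $d\le3$ this rule fails. The gain starts at $T^{1/4}$ and reaches $T^{1/d}$ only after a number of samples exponential in the history length.

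(ii) The boundary case $d=4$ requires a new matching estimate. For every probability measure $\mu$ on $[0,1]^d$ with $d\ge3$, the empirical measure of $T$ samples satisfies $\mathbb E\,\mathcal W_{d/2}^{d/2}(\mu,\mu_T)\le C_dT^{-1/2}$. For bounded supports, this removes the logarithm from the critical case of the Fournier–Guillin bound.

## 1 Introduction

A CTR model takes the items that a user has clicked, together with a target item, and predicts whether the target will be clicked. Such models overfit easily. To study this, Zhou et al. [1] introduced the interest delay model, in which a hidden interest lasts for $T$ clicks and a history contains $p$ such periods. They bounded the generalization gap of a multi-layer perceptron (MLP) in terms of its spectral norms and the envelope radius of the interest domains. This bound motivated their res-embedding structure.

Their analysis treats a history as an arbitrary point of $\mathbb R^{dTp}$. However, the clicks within a period are independent and identically distributed, and the predictors in their experiments ignore click order. There are $(T!)^p$ reorderings within periods, so a much better bound might be expected for invariant networks. A familiar rule says that invariance under a finite group multiplies the sample size by the order of the group. That rule describes a fixed input space and a large sample, whereas here the dimension and the group both grow with the history.

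We find the answer for all history lengths and sample sizes together. Our contributions are as follows.

- **We prove matching upper and lower bounds** on the worst-case gap of order-invariant MLPs of unrestricted size with fixed embeddings. The constants depend only on $d$. The lower bound uses finite catalogs and the same norm constraint as [1].
- **We show that the sample-multiplication rule holds uniformly if and only if $d\ge4$.** For $d\le3$, a catalog with only logarithmically many items per domain violates it by a power of $T$.
- **We prove the sharp empirical Wasserstein rate at the critical exponent** $q=d/2$, for all boundedly supported measures in dimension $d\ge3$.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 constructs the lower bound. The remaining proofs are in the appendices.

## 2 Related Work

**Generalization:** The bound of [1] follows the robustness framework of Xu and Mannor [2]. Yu et al. [3] also relate the gap to Lipschitz constants and to Wasserstein convergence of embeddings. Sokolić et al. [4] and Sannai et al. [5] improve covering bounds for invariant predictors. The closest results to Theorem 1 are those of Chen et al. [6] and Tahmasebi and Jegelka [7]. For a fixed space of dimension $m>2$ and a finite group $G$, they obtain the large-sample rate $(|G|N)^{-1/m}$. Theorem 1 determines when this rate remains valid for growing histories, and what replaces it otherwise. Levin and Chandrasekaran [8] study the different question of generalization across input sizes.

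**Random matching:** For boundedly supported measures, Fournier and Guillin [9], building on [10], bound $\mathbb E\mathcal W_q^q(\mu,\mu_T)$ by a constant times

- $T^{-q/d}$ if $q<d/2$,
- $T^{-1/2}\ln(1+T)$ if $q=d/2$,
- $T^{-1/2}$ if $q>d/2$.

See also [11]. For $d=2$ and $q=1$, a factor $\sqrt{\ln T}$ is necessary [12]. Dual arguments based on the regularity of transport potentials [13, 14] also leave a logarithm at $d=4$, $q=2$. We know of no earlier logarithm-free bound for arbitrary measures at the critical exponent. Our proof combines that regularity with a Poincaré inequality, Chevallier's equal-mass discretization [15], and the monotonicity of Hellinger affinities that goes back to Kakutani [16]. The allocation of bits across scales in Appendix C is an idea from functional quantization [17].

**Norm-constrained networks:** The expressive power of these networks is studied in [18, 19]. We need only a separation statement, which we prove directly and use as a tool. Its proof borrows random Fourier features [20] and the use of a random ReLU layer to detect a norm, as in [21].

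## 3 Theoretical Analysis

### 3.1 Notation

| Expression | Meaning |
|---|---|
| $d$ | Embedding dimension |
| $T,\ p$ | Clicks per period, number of periods |
| $M=Tp$ | History length |
| $m=d(M+1)$ | Input dimension, including the target item |
| $N_z,\ N_S$ | Numbers of interest domains and of interest sequences |
| $K=N_zN_S$ | Number of hidden states |
| $N,\ n=N/K$ | Sample size, samples per hidden state |
| $R$ | Bound on the envelope radius of each domain |
| $\mathcal W_q$ | Euclidean Wasserstein distance of order $q$ |

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$. They may change from line to line.

**Definition 1.** An MLP is a function $f=\operatorname{sigmoid}\circ F$ on $\mathbb R^m$, where $F$ consists of $D$ affine maps with matrices $W_1,\dots,W_D$, separated by coordinatewise ReLUs. Biases are unrestricted. As in [1], put $\|W\|_2=\frac1D\sum_i\|W_i\|_2$.

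**Definition 2.** Let $G$ be the group of the $(T!)^p$ reorderings of clicks within periods. The class $\mathcal F_L$ consists of all $G$-invariant MLPs, of any depth and width, with $\|W\|_2^D\le L$.

Write
$$\varrho(x,x')=\min_{\pi\in G}\|x-\pi x'\|_2 .$$
By the AM–GM inequality, $\prod_i\|W_i\|_2\le\|W\|_2^D$. Hence each $f\in\mathcal F_L$ is $L$-Lipschitz for $\varrho$.

### 3.2 User Behavior Modeling

We use the model of [1].

**Assumption 1.** There are $N_z$ item distributions on $\mathbb R^d$, called domains. They are fixed before sampling, and each is supported in a ball of radius $R$. A hidden state consists of a sequence $(z_1,\dots,z_p)$ from a set of $N_S\le N_z^p$ sequences, together with a target domain. Given the hidden state, all items are independent. The $T$ clicks of period $i$ are drawn from domain $z_i$, and the target is drawn from its own domain. The label $y\in\{0,1\}$ has an arbitrary conditional distribution.

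The loss is $\ell(f;x,y)=|f(x)-y|$. For $N$ independent samples, define
$$\operatorname{Gap}(\mathcal F)=\sup_P\ \mathbb E\sup_{f\in\mathcal F}\Big|\mathbb E_P\,\ell(f;x,y)-\frac1N\sum_{s=1}^N\ell(f;x_s,y_s)\Big|,$$
where $P$ ranges over the distributions allowed by Assumption 1. This is the best bound on the expected gap that is valid for every training rule with output in $\mathcal F$.

### 3.3 Analysis of the Generalization Error Bound

In this notation, Theorem 1 of [1] bounds the gap, with probability $1-\delta$, by
$$\inf_{r>0}\left\{\sqrt{M+1}\,Lr+\sqrt{\frac{4K(2R\sqrt d/r)^m\ln2+2\ln(1/\delta)}{N}}\right\}.$$
For real $n\ge1$, define
$$k(n)=1+\frac{\ln n}{p},\qquad \Gamma(n)=\sqrt M\;T^{-1/d}\,n^{-1/m}\left(1+\frac{T}{k(n)}\right)^{\left(\frac1d-\frac14\right)_+}.$$

**Theorem 1.** *Let $m\ge3$, $N\ge K$ and $L,R>0$. Then*
$$\operatorname{Gap}(\mathcal F_L)\asymp\min\left\{1,\ n^{-1/2}+LR\,\Gamma(n)\right\}.\tag{1}$$
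*Moreover:*

*(a) The upper bound holds for the class of all $G$-invariant $L$-Lipschitz functions with values in $[0,1]$.*

*(b) The lower bound holds for finitely supported item distributions. If $N_S\le\binom{N_z}{p}$, it also holds for the subclass of MLPs invariant under all $M!$ reorderings of the history.*

*(c) If invariance is dropped from Definition 2, then (1) holds with $\Gamma(n)$ replaced by $\sqrt M\,n^{-1/m}$.*

The condition $m\ge3$ excludes only $d=T=p=1$. By McDiarmid's inequality, the upper bound holds with probability $1-\delta$ after adding $\sqrt{\ln(1/\delta)/(2N)}$.

At $d=4$, the estimate of [9] would leave an extra factor $\sqrt{\ln T}$ in (1). The next theorem removes it.

**Theorem 2.** *Let $d\ge3$ and $q=d/2$. For every probability measure $\mu$ on $[0,1]^d$, the empirical measure $\mu_T$ of $T$ independent samples satisfies*
$$\mathbb E\,\mathcal W_q^q(\mu,\mu_T)\le CT^{-1/2}.$$

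The uniform measure on two opposite corners shows that this rate is optimal. The statement is false for $d=2$ by [12].

### 3.4 Discussion

For $1\le n\le e^{M}$, Theorem 1 gives the following orders for the coefficient of $LR$.

| Networks | Coefficient of $LR$ |
|---|---|
| No invariance | $\sqrt p\;T^{1/2}$ |
| Invariant, $d\ge4$ | $\sqrt p\;T^{1/2-1/d}$ |
| Invariant, $d\le3$ | $\sqrt p\;T^{1/4}\,k(n)^{1/4-1/d}$ |

Since $|G|^{1/m}\asymp T^{1/d}$, the second row agrees with the sample-multiplication rule. It does not involve $n$. Thus for $d\ge4$, a small worst-case gap requires $LR\le Cp^{-1/2}T^{1/d-1/2}$ even with $e^M$ samples per hidden state. For these classes, the small envelope radius advocated in [1] is necessary.

In the third row the rule is too optimistic, by the factor $(T/k(n))^{1/d-1/4}$. Additional data does help in this range, but only through a power of $\ln n$.

The lower bound concerns what follows from norms, radii and invariance alone. A fixed small architecture, or one that sees only the sum of the embeddings, may do better. So may a particular training algorithm. We make no claim about embeddings fitted to the same sample.

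## 4 Method

The lower bound has two ingredients. The first is a catalog on which histories stay far apart after any reordering. The second is an invariant network that memorizes distant histories. Both propositions are proved in Appendix D.

### 4.1 Catalogs and Networks

**Proposition 1.** *For every $n\ge1$, there are a finitely supported distribution $\mu$ in a ball of radius $R$ and a number $\gamma\ge cR\,\Gamma(n)$ with the following property. If all items of two inputs $x,x'$ are drawn independently from $\mu$, then*
$$\mathbb P\big(\varrho(x,x')\le\gamma\big)\le\frac1{2n}.$$

For $d\ge4$ the catalog is a fine grid. For $d\le3$ and long periods, it has only about $k(n)$ items. Their click counts fluctuate, and reordering cannot remove these fluctuations.

**Proposition 2.** *Let $A,B\subset\mathbb R^m$ be finite sets at distance at least $\gamma>0$, both invariant under a group of coordinate permutations. There is an MLP $f$, invariant under that group and satisfying $\|W\|_2^D\le L$, such that*
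$$f=\operatorname{sigmoid}(L\gamma/100)\ \text{ on }A,\qquad f=\tfrac12\ \text{ on }B.$$

### 4.2 The Lower Bound in Theorem 1

Take $\mu$ and $\gamma$ from Proposition 1. Let the domains be translates of $\mu$ whose supports are more than $\gamma+1/L$ apart. Choose the hidden state uniformly, and let the label be an independent fair bit.

Every predictor has expected loss $1/2$. Its expected loss minus its empirical loss is
$$\frac1N\sum_s(2y_s-1)\big(f(x_s)-\tfrac12\big).\tag{2}$$
Inputs with different hidden states are more than $\gamma+1/L$ apart in $\varrho$.

*The radius term.* Call a sample isolated if its $\varrho$-distance from every other sample exceeds $\gamma$. A given sample fails to be isolated with probability at most $N\cdot\frac1K\cdot\frac1{2n}=\frac12$. Let $A$ be the union of the orbits of the isolated samples with label 1. Let $B$ be the union of the orbits of all other samples. The network of Proposition 2 makes the expectation of (2) at least
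$$\tfrac14\big(\operatorname{sigmoid}(L\gamma/100)-\tfrac12\big)\ge c\min\{1,LR\,\Gamma(n)\}.$$

*The hidden-state term.* Let $S_\zeta$ be the sum of $2y_s-1$ over the samples with hidden state $\zeta$. It is symmetric, with $\mathbb ES_\zeta^2=n$ and $\mathbb ES_\zeta^4\le n+3n^2\le4n^2$. Hölder's inequality gives $\mathbb E(S_\zeta)_+\ge\sqrt n/4$. Let $A$ consist of the orbits of the samples whose state has $S_\zeta>0$, and let $B$ consist of the remaining orbits. Proposition 2, with distance $1/L$, makes the expectation of (2) at least $cK\sqrt n/N=cn^{-1/2}$.

Together these prove the lower bound in (1).

For the second assertion of (b), use $N_S$ strictly increasing interest sequences. Suppose that some reordering of the whole history brings two inputs within distance $\gamma+1/L$. It must match items from the same domain. The hidden states therefore agree, and the reordering lies in $G$. So the argument above applies unchanged to the full permutation group. ∎

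## 5 Conclusion

For fixed embeddings and MLPs of unrestricted size, we have determined the best generalization bound in the parameters of the interest delay model, up to factors depending on $d$. Order invariance improves the radius term by a factor of order at most $T^{1/d}$. This full gain is available at every sample size precisely when $d\ge4$. We have not determined the corresponding rates for invariant networks of fixed depth.

## Appendix A. Preparation

At the critical exponent, the usual multiscale argument pays $T^{-1/2}$ at each of about $\ln T$ scales. We pay that price only on cubes where the measure is far from uniform. Lemma 1 shows that these cubes have bounded total weight over all scales. Lemma 2 lets us pass the cost of every other cube to the next scale at a discount.

Let $\mu$ be a probability measure on $[0,1)^d$. Let $b\ge3$ be an odd integer, to be chosen in terms of $d$. A *cube of level* $j\ge0$ is a set
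$$Q=b^{-j}\big(z/2+[0,1)^d\big),\qquad z\in\mathbb Z^d.$$
It has side $r_Q=b^{-j}$ and volume $|Q|$. It splits into $b^d$ children and $b^{2d}$ grandchildren. Since $b$ is odd, the parity of $z$ passes to the children. The cubes therefore form $2^d$ nested grids.

We sum only over cubes of positive mass. Such a cube $Q$ is *flat* if every grandchild has mass between $\frac12b^{-2d}\mu(Q)$ and $2b^{-2d}\mu(Q)$. Otherwise it is *rough*. Write $B\prec Q$ if $B\subset Q$ is a cube of the next level in any of the grids.

**Lemma 1.** *The sum $\sum_{Q\text{ rough}}\sqrt{\mu(Q)|Q|}$ is bounded by a constant depending only on $b$ and $d$.*

*Proof.* Put $a(Q)=\sqrt{\mu(Q)|Q|}$. With $Q''$ running over all grandchildren of $Q$, including those of mass zero,
$$a(Q)-\sum_{Q''}a(Q'')=\frac{a(Q)}2\sum_{Q''}\left(\sqrt{\frac{\mu(Q'')}{\mu(Q)}}-b^{-d}\right)^2.$$
This is always nonnegative. If $Q$ is rough, it is at least $\frac12(1-2^{-1/2})^2b^{-2d}a(Q)$.

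In each grid, the sum of the left side telescopes to at most the sum of $a(Q)$ over levels 0 and 1. By Cauchy–Schwarz, each of these levels contributes at most $2^{d/2}$. ∎

For a function $\varphi$, let $\varphi_A$ be its $\mu$-average over $A$, and put
$$\omega(A)=\frac1{\mu(A)}\int_A|\varphi-\varphi_A|\,d\mu .$$

**Lemma 2.** *There is a constant $C_0$, depending on $d$ but not on $b$, such that every flat cube $Q$ satisfies*
$$\omega(Q)\le C_0b^{1-d}\sum_{B\prec Q}\omega(B),\qquad\text{and}\qquad\mu(Q)\le C_0b^d\mu(B)\ \text{ for all }B\prec Q.$$

*Proof.* No constant in this proof depends on $b$. Put $\lambda=b^{-d}\mu(Q)$. Each child has mass in $[\lambda/2,2\lambda]$. A cube $B\prec Q$ meets at most $2^d$ children, so $\mu(B)\le2^{d+1}\lambda$.

If $B$ meets a child $A$, then $A\cap B$ contains at least $((b-1)/2)^d\ge(b/3)^d$ grandchildren. Hence $\mu(A\cap B)\ge3^{-d}\lambda/2$, which proves the second claim. Comparing both averages with $\varphi_{A\cap B}$ also gives
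$$|\varphi_A-\varphi_B|\le C\big(\omega(A)+\omega(B)\big).$$
Write $A\sim A'$ for children that share a face. Both meet the cube $B\prec Q$ halfway between them, so
$$\sum_{A\sim A'}|\varphi_A-\varphi_{A'}|\le C\sum_{B\prec Q}\omega(B).$$

Join each ordered pair of children by the grid path that corrects the coordinates in order. Each edge lies on at most $b^{d+1}$ of these paths. Therefore
$$
\begin{aligned}
\omega(Q)&\le2b^{-d}\sum_A\omega(A)+4b^{-2d}\sum_{A,A'}|\varphi_A-\varphi_{A'}|\\
&\le2b^{-d}\sum_A\omega(A)+4b^{1-d}\sum_{A\sim A'}|\varphi_A-\varphi_{A'}|.
\end{aligned}
$$
This proves the first claim. ∎

## Appendix B. Matching Bound for a Single Period

*Proof of Theorem 2.* Since $d\ge3$, we can fix an odd $b\ge3$ with
$$2^dC_0^{3/2}\,b^{1-d/2}\le\tfrac12.\tag{3}$$
Put $h=T^{-1/d}$, so that $h^q=T^{-1/2}$. Let $j_*\ge0$ be the least integer with $b^{-j_*}\le h$. In this proof, $\|\cdot\|_q$ is the $L^q$ norm over the random sample.

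**Step 1: Discretization.** We may replace $\mu$ by any $\mu'$ with $\mathcal W_q^q(\mu,\mu')\le CT^{-1/2}$. Indeed, sampling from an optimal coupling gives $\mathbb E\mathcal W_q^q(\mu_T,\mu'_T)\le CT^{-1/2}$, and the triangle inequality applies.

Following [15], proceed through $i=T,T-1,\dots,1$. At stage $i$, mass $i/T$ remains. Divide the unit cube into $\lfloor i^{1/d}\rfloor^d\le i$ equal cubes. One of them contains remaining mass at least $1/T$. Remove that amount and place it at a point of the same cube. The total cost is at most $CT^{-1}\sum_i i^{-1/2}\le CT^{-1/2}$.

Next move each atom to the center of its cell in the unshifted grid of level $j_*$. This costs at most $Ch^q$. We may thus assume that $\mu$ is supported on a set $X$ of such centers and that every atom has mass at least $1/T$.

From now on we use only cubes of levels $0,\dots,j_*$. Those of level $j_*$ contain a single atom and are rough. Put $\Delta(A)=|\mu(A)-\mu_T(A)|$. If $\mu(A)>0$, the binomial variable $T\mu_T(A)$ has mean at least one. Integrating Bernstein's inequality then gives
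$$\|\Delta(A)\|_q\le C\sqrt{\mu(A)/T}.\tag{4}$$

**Step 2: Duality.** Write $\mathcal W=\mathcal W_q(\mu,\mu_T)$. Linear programming duality gives functions $\varphi,\psi$ on $X$ with $\varphi(x)+\psi(y)\le|x-y|^q$, and with equality on the support of an optimal plan. Since $\psi\le-\varphi$,
$$\mathcal W^q\le\int\varphi\,d(\mu-\mu_T).\tag{5}$$

For $x\in X$, let $y(x)$ be a nearest point to which the plan sends mass from $x$. Put $g(x)=|x-y(x)|^{q-1}$. Then
$$\int g^{q/(q-1)}\,d\mu\le\mathcal W^q.\tag{6}$$
For all $x,x'\in X$,
$$\varphi(x')-\varphi(x)\le|x'-y(x)|^q-|x-y(x)|^q\le C\big(|x-x'|\,g(x)+|x-x'|^q\big).$$
Exchange $x$ and $x'$ and average. For each cube $Q$ and each child $A$ of positive mass, this yields
$$\omega(Q)\le C(r_Qg_Q+r_Q^q),\qquad|\varphi_A-\varphi_Q|\le C(r_Qg_Q+r_Ag_A+r_Q^q).\tag{7}$$
If $Q$ is flat, we also have $|\varphi_A-\varphi_Q|\le2b^d\omega(Q)$.

The right side of (5) equals the telescoping sum
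$$\sum_Q\ \sum_{A\text{ child of }Q}(\mu-\mu_T)(A)\,(\varphi_A-\varphi_Q),$$
where $Q$ runs over the unshifted cubes of level less than $j_*$. For these cubes put $w_Q=\sum_{A\text{ child of }Q}\Delta(A)$. For all other cubes put $w_Q=0$. By (4), $\|w_Q\|_q\le C_1\sqrt{\mu(Q)/T}$ for a constant $C_1$. We obtain
$$\mathcal W^q\le C\sum_{Q\text{ flat}}w_Q\,\omega(Q)+C\sum_{Q\text{ rough}}w_Q(r_Qg_Q+r_Q^q)+C\sum_Q\Delta(Q)\,r_Qg_Q.\tag{8}$$

**Step 3: Eliminating the flat cubes.** Going from coarse to fine levels, define
$$v_B=w_B+C_0b^{1-d}\sum_{Q\text{ flat}:\ B\prec Q}v_Q.$$
The sum has at most $2^d$ terms. Each has $\mu(Q)\le C_0b^d\mu(B)$ by Lemma 2. Induction, Minkowski's inequality and (3) give
$$\|v_B\|_q\le2C_1\sqrt{\mu(B)/T}.\tag{9}$$

Lemma 2 also gives
$$\sum_{Q\text{ flat}}v_Q\,\omega(Q)\le\sum_B(v_B-w_B)\,\omega(B).$$
All sums are finite. Cancelling the terms $v_Q\omega(Q)$ with $Q$ flat leaves
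$$\sum_{Q\text{ flat}}w_Q\,\omega(Q)\le\sum_{Q\text{ rough}}v_Q\,\omega(Q).$$
Put $u_Q=v_Q+\Delta(Q)$. From (7) and (8),
$$\mathcal W^q\le C\sum_Qu_Qr_Qg_Q+CZ,\qquad Z=\sum_{Q\text{ rough}}v_Qr_Q^q.\tag{10}$$
Since $r_Q^q=|Q|^{1/2}$, Lemma 1 and (9) show that $\mathbb EZ\le CT^{-1/2}$.

**Step 4: The remaining sum.** Each point lies in at most $2^d$ cubes of a given level. Hölder's inequality, Jensen's inequality and (6) give
$$\sum_{Q\text{ of level }j}u_Qg_Q\le C\mathcal W^{q-1}Y_j,\qquad Y_j^q=\sum_{Q\text{ of level }j}u_Q^q\,\mu(Q)^{1-q}.$$
Put $\beta=\min\{q/2,1\}$, so that $\beta>1/2$. There are at most $Cb^{dj}$ cubes of level $j$, and each has $T\mu(Q)\ge1$. By (4) and (9),
$$\mathbb EY_j^q\le C\sum_Q\mu(Q)\big(T\mu(Q)\big)^{-q/2}\le CT^{-\beta}\sum_Q\mu(Q)^{1-\beta}\le C(hb^j)^{d\beta}.$$
Recall that $d/q=2$ and $hb^{j_*}\le b$. Hence $Y=\sum_{j\le j_*}b^{-j}Y_j$ satisfies
$$\|Y\|_q\le Ch\sum_{j\le j_*}(hb^j)^{2\beta-1}\le Ch.$$

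Now (10) gives $\mathcal W^q\le CY\mathcal W^{q-1}+CZ$. By Young's inequality, $\mathcal W^q\le C(Y^q+Z)$. Taking expectations proves the theorem. ∎

## Appendix C. Generalization Bound for Multi-Period Histories

The function $\Gamma$ is nonincreasing. For $1\le J\le J'$, we have $k(J')/k(J)\le1+\ln(J'/J)$. Since $m\ge3$, it follows that
$$\Gamma(J)\le(J'/J)^{1/3}\big(1+\ln(J'/J)\big)\,\Gamma(J').\tag{11}$$

Let $\hat\mu_i,\hat\mu_i'$ be the empirical measures of period $i$ in two inputs $x,x'$. By Birkhoff's theorem,
$$\varrho(x,x')^2=T\sum_{i=1}^p\mathcal W_2^2(\hat\mu_i,\hat\mu_i')+|x_{\rm target}-x'_{\rm target}|^2.\tag{12}$$

We also use the dyadic transport bound [11, Proposition 1]. Let $\mathcal D_l$ be the partition of $[0,1)^d$ into cubes of side $2^{-l}$. For probability measures $\alpha,\alpha'$ on $[0,1)^d$,
$$\mathcal W_2^2(\alpha,\alpha')\le C\sum_{l\ge1}4^{-l}\sum_{Q\in\mathcal D_l}|\alpha(Q)-\alpha'(Q)|.\tag{13}$$

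**Lemma 3.** *Fix a hidden state, and let $x$ be an input drawn from it. For every real $J\ge1$, there is a set $\mathcal C\subset\mathbb R^m$ of at most $J$ points with*
$$\mathbb E\varrho(x,\mathcal C)^2\le CR^2\,\Gamma(J)^2.$$

*Proof.* Translate each period and the target separately, and divide by $3R$. We may then assume that all items lie in $[0,1)^d$ and omit $R$.

*Case 1: $J^{1/(M+1)}\ge2^{d+1}e^2$.* Put
$$a=\Big\lfloor\big(TJ^{1/(M+1)}/(2e^2)\big)^{1/d}\Big\rfloor .$$
Then $a^d\ge T$. Round every item to the center of one of $a^d$ equal cells. The number of resulting orbits is
$$\binom{a^d+T-1}{T}^pa^d\le(2ea^d/T)^Ma^d\le(2e^2a^d/T)^{M+1}\le J,$$
where we used $T\le e^M$. The rounding error is at most $\sqrt m/a\le C\,\Gamma(J)$.

Outside Case 1 we have $J^{1/m}\le C$ and $k:=k(J)\le CT$.

*Case 2: Case 1 fails and $d\ge4$.* Here $q=d/2\ge2$, so Theorem 2 gives
$$\mathbb E\mathcal W_2^2(\mu,\mu_T)\le\big(\mathbb E\mathcal W_q^q(\mu,\mu_T)\big)^{2/q}\le CT^{-2/d}.$$
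By (12), an independent copy $x'$ of $x$ satisfies $\mathbb E\varrho(x,x')^2\le CMT^{-2/d}+d\le C\,\Gamma(J)^2$. A single suitable value of $x'$ serves as $\mathcal C$.

*Case 3: Case 1 fails and $d\le3$.* Now $\Gamma(J)^2\asymp p\,T^{1/2}k^{1/2-2/d}$.

Consider one period, with item distribution $\mu$ and empirical measure $\hat\mu$. Put
$$V_l=\big(\hat\mu(Q)-\mu(Q)\big)_{Q\in\mathcal D_l},\qquad\sigma_l=\sqrt{2^{dl}/T}.$$
By Cauchy–Schwarz, $\mathbb E\|V_l\|_1^2\le\sigma_l^2$.

Fix $j\ge0$. For $1\le l\le j$, put $t_l=4^{j-l}$. The $\ell_1$ ball of radius $t_l\sigma_l$ has a $(\sigma_l/t_l)$-net that contains zero and has at most $(3t_l^2)^{2^{dl}}$ points. Let $\tilde V_l$ be a net point nearest to $V_l$. Then
$$\mathbb E\|V_l-\tilde V_l\|_1\le\frac{\sigma_l}{t_l}+\mathbb E\big[\|V_l\|_1;\ \|V_l\|_1>t_l\sigma_l\big]\le\frac{2\sigma_l}{t_l}.$$
For $l>j$, put $\tilde V_l=0$. Since $d<4$,
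$$\sum_{l\ge1}4^{-l}\,\mathbb E\|V_l-\tilde V_l\|_1\le C4^{-j}\sigma_j.\tag{14}$$

The sequence $(\tilde V_l)$ takes at most $\exp(C_22^{dj})$ values for a constant $C_2$, and only one value if $j=0$. Choose the largest $j\ge1$ with $pC_22^{dj}\le\frac12\ln J$, or $j=0$ if there is none. Then $2^{dj}\ge ck$, so (14) is at most $CT^{-1/2}k^{1/2-2/d}$.

Let the code of $x$ consist of these sequences for all $p$ periods, together with the target's cell among $\lfloor J^{1/(2d)}\rfloor^d$ equal cells. There are at most $J$ codes. Let $x'$ be a conditionally independent copy of $x$ given its code. By (12)–(14) and the triangle inequality,
$$\mathbb E\varrho(x,x')^2\le Cp\,T^{1/2}k^{1/2-2/d}+CJ^{-1/d}.$$
The second term is absorbed by the first, because $J^{-1/d}\le d/k$ and $k\le CT$. For each code, fix a value of $x'$ whose error is at most the conditional average. These values form $\mathcal C$. ∎

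Let $\mathcal H$ be the class of $[0,1]$-valued functions that are $L$-Lipschitz for $\varrho$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs.

**Lemma 4.** *For $\nu\ge1$ independent inputs from one hidden state,*
$$\mathbb E\sup_{f\in\mathcal H}\Big|\sum_{s=1}^\nu\varepsilon_sf(x_s)\Big|\le\sqrt\nu+CLR\,\nu\,\Gamma(\nu).$$

*Proof.* Put $I=\lfloor\log_{64}\nu\rfloor$. For $0\le i\le I$, let $\mathcal C_i$ be given by Lemma 3 with $J=64^i$. Let $P_Ix$ be a point of $\mathcal C_I$ nearest to $x$. For $i<I$, let $P_ix$ be a point of $\mathcal C_i$ nearest to $P_{i+1}x$. Break ties in a fixed order. Then
$$\varrho(x,P_ix)\le2\varrho(x,P_{i+1}x)+\varrho(x,\mathcal C_i).$$
By (11), the error $e_i=\big(\mathbb E\varrho(x,P_ix)^2\big)^{1/2}$ satisfies
$$e_i\le CR\sum_{l=i}^I2^{l-i}\,\Gamma(64^l)\le CR\,4^{I-i}(1+I-i)\,\Gamma(\nu).$$

Write
$$f(x)=f(P_0x)+\sum_{i=1}^I\big(f(P_ix)-f(P_{i-1}x)\big)+\big(f(x)-f(P_Ix)\big).$$
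The first term is constant in $x$ and contributes at most $\sqrt\nu$. The last contributes at most $L\nu e_I$.

The $i$th middle term depends only on $z=P_ix$. Its absolute value is at most $L\delta_z$, where $\delta_z=\varrho(z,\mathcal C_{i-1})$. So it contributes at most
$$L\sum_{z\in\mathcal C_i}\delta_z\sqrt{\nu\,\mathbb P(P_ix=z)}\le L\sqrt{64^i\nu}\,(e_i+e_{i-1})\le L\nu\,8^{i-I}(e_i+e_{i-1}).$$
These bounds sum to at most $CLR\,\nu\,\Gamma(\nu)$. ∎

*Proof of the upper bound in Theorem 1, and of (a).* We have $\ell(f;x,y)=y+(1-2y)f(x)$. Multiplying $\varepsilon_s$ by $1-2y_s$ does not change its conditional law. Symmetrization therefore bounds the expected gap of $\mathcal H$ by
$$\frac2{\sqrt N}+\frac2N\,\mathbb E\sup_{f\in\mathcal H}\Big|\sum_{s=1}^N\varepsilon_sf(x_s)\Big|.$$
Condition on the hidden states, and apply Lemma 4 to the $\nu_\zeta$ samples in each occupied state $\zeta$. Monotonicity and (11) give $\nu\,\Gamma(\nu)\le C(\nu+n)\,\Gamma(n)$ for all $\nu\ge1$. Hence
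$$\sum_\zeta\sqrt{\nu_\zeta}\le\sqrt{KN},\qquad\sum_\zeta\nu_\zeta\,\Gamma(\nu_\zeta)\le CN\,\Gamma(n).$$
The expected gap is thus at most $C\big(n^{-1/2}+LR\,\Gamma(n)\big)$. It is also at most one. ∎

## Appendix D. Proofs of the Propositions

*Proof of Proposition 1.* We work in a cube of side $r=R/\sqrt d$.

**A fine catalog.** First let $\mu$ be uniform on the cube. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. A union bound over $G$ gives
$$\mathbb P\big(\varrho(x,x')\le2\gamma\big)\le|G|\,(2\pi e/m)^{m/2}(2\gamma/r)^m.\tag{15}$$
Since $|G|^{1/m}\le T^{1/d}$, this is at most $1/(2n)$ for
$$\gamma=cR\sqrt M\,T^{-1/d}n^{-1/m}.$$
Now round the items to a finite grid so fine that each input moves by at most $\gamma/2$. This proves the proposition for $d\ge4$. It also proves it whenever $T/k(n)$ is bounded by a constant depending only on $d$.

**A small catalog.** Let $d\le3$ and $k=k(n)$. Put $a=\lceil(2k)^{1/d}\rceil$ and $H=a^d$, so that $2k\le H\le2^{d+1}k$. By the previous paragraph, we may assume that $\lambda=T/H\ge9e^8$. Let $\mu$ be uniform on a grid of $H$ items with spacing $r/a$.

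Let $V_i,V_i'\in\mathbb Z^H$ be the click counts of period $i$ in $x$ and $x'$. Every matching pairs at least $\frac12\|V_i-V_i'\|_1$ clicks of this period with a different item. Hence
$$\varrho(x,x')^2\ge\frac{r^2}{2a^2}\sum_{i=1}^p\|V_i-V_i'\|_1.\tag{16}$$

The vector $V_i$ has the law of $H$ independent Poisson variables of mean $\lambda$, conditioned on having sum $T$. By Stirling's bounds, each Poisson probability is at most $\lambda^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt T)$. So every value of $V_i$ has probability at most $e\sqrt H\,\lambda^{-(H-1)/2}$.

Put $\theta=3e^4/\sqrt\lambda\le1$. Then $\sum_{z\in\mathbb Z}e^{-\theta|z|}\le3/\theta$. A count vector is determined by its first $H-1$ entries. Conditioning on $V_i'$ and using $H\ge2$, we get
$$\mathbb Ee^{-\theta\|V_i-V_i'\|_1}\le e\sqrt H\left(\frac3{\theta\sqrt\lambda}\right)^{H-1}=e\sqrt H\,e^{-4(H-1)}\le e^{-H}.$$
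The periods are independent, so Markov's inequality gives
$$\mathbb P\left(\sum_i\|V_i-V_i'\|_1\le\frac{pH}{2\theta}\right)\le e^{-pH/2}\le e^{-pk}\le\frac1{2n}.$$
By (16), we can take
$$\gamma^2=\frac{r^2pH}{4a^2\theta}\ge cR^2p\,T^{1/2}k^{1/2-2/d}\ge cR^2\,\Gamma(n)^2.\qquad∎$$

*Proof of Proposition 2.* If $A$ or $B$ is empty, a constant network suffices. Otherwise, call the product of the spectral norms of a ReLU network its *cost*. Cost is submultiplicative under composition. Replacing $F(x)$ by $tF(x/t)$, for $t>0$, changes only the biases. We may therefore assume $\gamma=2$ while constructing a network of cost at most one that equals $\gamma/100$ on $A$ and zero on $B$.

On a bounded set, a coordinate passes unchanged through a ReLU if a large bias is added and then removed. Consequently, Euclidean projection onto a half-space has cost one on any bounded set. One rotates the normal onto a coordinate axis, applies a shifted ReLU to that coordinate, and rotates back.

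**Step 1: Winding a line around a circle.** We claim that $t\mapsto(\cos t,\sin t)$ is a uniform limit of networks of cost at most one on every bounded interval. After a shift by a multiple of $2\pi$, we may assume $0\le t\le t_0$.

Let $\theta$ be $2\pi$ divided by a large integer. Put
$$\mathbf n_i=(\cos i\theta,\sin i\theta),\qquad\boldsymbol\tau_i=(-\sin i\theta,\cos i\theta).$$
Start at $\mathbf n_0+t\boldsymbol\tau_0$, and project successively onto the half-planes $\{v:\langle v,\mathbf n_i\rangle\le1\}$ for $i=1,2,\dots$.

If the current point is $\mathbf n_i+s\boldsymbol\tau_i$ with $s>\tan(\theta/2)$, the next point is $\mathbf n_{i+1}+s'\boldsymbol\tau_{i+1}$, where
$$s'=s\cos\theta-\sin\theta>-\tan(\theta/2).$$
Once $|s|\le\tan(\theta/2)$, the point lies on the regular polygon bounded by these half-planes and never moves again. Until then, each step decreases $s$ by $\theta+O_{t_0}(\theta^2)$. So the process stops at an index with $i\theta=t+O_{t_0}(\theta)$, at distance $O(\theta)$ from $\mathbf n_i$. This proves the claim.

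**Step 2: Mapping to a sphere.** For independent standard Gaussian vectors $\xi_1,\dots,\xi_J$, put
$$u(x)=J^{-1/2}\big(\cos\langle\xi_i,x\rangle,\ \sin\langle\xi_i,x\rangle\big)_{i\le J}.$$
This is a unit vector. As $J\to\infty$, the matrix with rows $J^{-1/2}\xi_i$ has norm tending to one almost surely. Also, for $x\in A$ and $x'\in B$,
$$\langle u(x),u(x')\rangle\to e^{-|x-x'|^2/2}\le e^{-2}.$$
Fix a realization for which the norm is at most 2 and all these inner products are at most $1/2$. Using rescaled parallel copies of Step 1, we can approximate $u$ arbitrarily well on $A\cup B$ at cost at most 2.

**Step 3: Pushing $A$ inward.** For each $x\in A$ in turn, project onto the half-space $\{v:\langle v,u(x)\rangle\le1/2\}$. The points of $u(B)$ never move.

A projection that moves a point by $s$ decreases its squared norm by $s+s^2$. The point that starts at $u(x)$, for $x\in A$, must at some time lie in its own half-space. It therefore travels a total distance of at least $1/2$. At the end, the images of $A$ have norm at most $2^{-1/2}$, while those of $B$ have norm one.

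**Step 4: Reading the norm.** For fresh Gaussian vectors $\xi_i'$, the network
$$v\mapsto\frac1{J'}\sum_{i\le J'}\operatorname{ReLU}\langle\xi_i',v\rangle$$
converges almost surely to $|v|/\sqrt{2\pi}$ on our finite set, and its cost tends to one. Note that $(1-2^{-1/2})/\sqrt{2\pi}>0.1$.

With sufficiently accurate approximations, we obtain a network $F_0$ of cost at most 4 and a number $t$ such that $F_0\le t$ on $A$ and $F_0\ge t+0.08$ on $B$. Clipping to $[t,t+0.08]$ consists of two half-line projections. Thus
$$F=\big(t+0.08-\operatorname{clip}F_0\big)/4$$
has cost at most one. It equals $0.02=\gamma/100$ on $A$ and zero on $B$.

**Step 5: Invariance.** Return to the original scale. Let $G'$ be the given group, and put $\bar F(x)=|G'|^{-1}\sum_{\pi\in G'}F(\pi x)$. This function is invariant and agrees with $F$ on $A\cup B$.

To realize it, run the copies in parallel. Multiply their first matrices, their hidden biases and their last matrices by $|G'|^{-1/2}$. No layer's norm increases, so $L\bar F$ has cost at most $L$. By positive homogeneity, we can rescale its layers so that each has norm at most $L^{1/D}$. Then $f=\operatorname{sigmoid}(L\bar F)$ has all the required properties. ∎

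*Proof of Theorem 1(c).* For the upper bound, regard each click as a period of length one and apply (a). The group is then trivial, and $\Gamma(n)\le2\sqrt M\,n^{-1/m}$.

For the lower bound, repeat Section 4.2 with the trivial group and the fine catalog. With $|G|=1$, inequality (15) permits $\gamma=cR\sqrt M\,n^{-1/m}$. ∎
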